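# Tensor ranks of parametrized linear systems: optimal dependence on the number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tensor rank needed to approximate, entrywise to accuracy $\varepsilon$, the sampled solutions of a linear system $A(\alpha)x(\alpha)=b(\alpha)$ with $n$ unknowns and $p$ parameters. The data are assumed analytic, and the solution bounded by one, on a product of Bernstein ellipses. The error bound of Kressner and Tobler for this setting has a constant exponential in $p$. We prove that, for fixed small $\varepsilon$, the worst-case rank over all $n$ has exact order $p^N$. Here $r^{N+1}\le\varepsilon<r^N$, and $r$ is an explicit conformal invariant of the ellipse. Already for $n=1$, rank of order $p^{N-2}$ is necessary. If $A$ and $b$ are affine in $\alpha$, rank $O(\log^{2n-1}(1/\varepsilon))$ suffices, with a constant depending only on $n$ and the ellipse. This exponent is optimal for $p\ge 4n-2$. For affine systems we also determine the worst-case exponent of every hierarchical rank. Exponential error decay fails already for symmetric positive definite $2\times2$ systems with four parameters.

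## 1 Introduction

We are interested in the solutions of

$$A(\alpha)x(\alpha)=b(\alpha),\qquad A(\alpha)\in\mathbb R^{n\times n},\quad b(\alpha)\in\mathbb R^n,\quad \alpha\in[-1,1]^p. \tag{1}$$

Sampling $x$ on a tensor grid gives a tensor $\mathcal X$ of order $p+1$. Low-rank solvers for (1) rely on $\mathcal X$ being close to a tensor of small rank. Let $\mathcal E_\rho$, $\rho>1$, be the open ellipse with foci $\pm1$ whose half axes sum to $\rho$. Our assumption is the following.

**(A)** $A$ and $b$ extend analytically to $\mathcal E_\rho^p$. On this set, $A$ is invertible and $\max_i|x_i|\le M$.

Kressner and Tobler [11, Theorem 3.6] assume analyticity and invertibility on $\mathcal E_{\rho_0}^p$, which implies (A) for every $\rho<\rho_0$. For every $s>0$ they obtain an approximation of tensor rank $k$ with

$$\|\mathcal X-\mathcal X^{(k)}\|_\infty\le Ck^{-s}. \tag{2}$$

Their constant $C$ grows exponentially with $p$, even for constant $x$, so (2) does not exclude a curse of dimensionality. They ask whether the decay in $k$ is in fact exponential, and whether better bounds hold for the hierarchical Tucker format.

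We determine how the rank depends on $p$ and answer both questions. Let $\phi$ map $\mathcal E_\rho$ conformally onto the unit disc, with $\phi(0)=0$ and $\phi'(0)>0$, and put

$$r=\phi(1)\in(0,1).$$

1. Under (A), tensor rank $\binom{N+p}{p}$ gives error at most $Mr^{N+1}$, for all $n$, $p$ and $N$ (Theorem 3.1). For $M=1$ and a fixed accuracy $\varepsilon\in[r^{N+1},r^N)$, $N\ge2$, the order $p^N$ is optimal when $n$ is unrestricted. For $n=1$, order $p^{N-2}$ is still necessary (Theorem 3.4).

2. If, in addition, $A$ and $b$ are affine in $\alpha$, then
$$\|\mathcal X-\mathcal X^{(k)}\|_\infty\le CM\exp\big(-c\,k^{1/(2n-1)}\big), \tag{3}$$
where $c,C>0$ depend only on $n$ and $\rho$ (Theorem 4.2). The exponent $1/(2n-1)$ is optimal for $p\ge4n-2$ (Theorem 4.5).

3. For affine systems, the worst-case hierarchical rank belonging to a nonempty proper subset $t$ of the parameters grows like $\log^{d_t}(1/\varepsilon)$, where
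$$d_t=\min\{|t|,\;p-|t|,\;2n-1\} \tag{4}$$
(Corollary 4.6).

**Existing approaches.** For fixed $p$, truncated polynomial expansions improve (2) to $\exp(-ck^{1/p})$, with asymptotically sharp estimates in [7, 15]; see also [12] for nonlinear systems. Leaving one variable unexpanded gives rank $O(n\log^{p-1}(1/\varepsilon))$, cf. [8]. Estimates that sum bounds for individual coefficients need a degree proportional to $p$ at fixed accuracy, and hence exponentially many terms. The dimension-independent rates surveyed in [5] require the parameters to decrease in importance, which (A) does not provide.

For affine elliptic problems, Bachmayr and Cohen [2] truncate a Neumann series. This gives $\binom{N+p}{p}$ terms and a constant free of $p$, and they lower the rank further for piecewise constant coefficients. Theorem 3.1 gives this count under (A) alone, where the Taylor series may diverge on the cube. For $n=1$, (3) is of the type known from exponential sums for $1/x$ [4].

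For fixed $p$ and $\varepsilon\to0$, Theorem 3.1 does not improve the polynomial estimates above; its gain concerns large $p$. The bound (3) improves their exponent whenever $p>2n$. We are not aware of earlier work identifying the threshold $r^N$ for tensor ranks or the exponent $2n-1$. The classical tools we use are credited where they enter.

**Outline.** Section 2 contains a summation formula in one variable. Section 3 applies it to general analytic systems and proves the lower bounds for them. Section 4 treats linear parameter dependence. Section 5 shows that, for sparse positive definite systems, the size of a separator can take the place of $n$ in the exponent.

## 2 One parameter

By the symmetries of the ellipse, $\phi$ is odd and real on the real axis. The next lemma combines Babenko's summation method for the disc [1] with the classical device of re-expanding a power series after a conformal map.

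**Lemma 2.1.** *For every $N\ge0$ there are real weights $w_0,\dots,w_N$, depending only on $N$ and $\rho$, such that*

$$\Big|g(1)-\sum_{j=0}^Nw_j\frac{g^{(j)}(0)}{j!}\Big|\le Mr^{N+1}$$

*for every $g$ analytic on $\mathcal E_\rho$ with $|g|\le M$.*

*Proof.* Write $h=g\circ\phi^{-1}=\sum_m h_mz^m$, so that $g(1)=h(r)$. The Poisson kernel $\sum_{j\in\mathbb Z}r^{|j|}e^{ij\theta}$ is positive and has mean one. Integrate it against $h(\tau e^{i\theta})e^{-i(N+1)\theta}$ and let $\tau\uparrow1$. This gives $|\sum_mh_mr^{|m-N-1|}|\le M$. Multiplying by $r^{N+1}$, we obtain

$$\Big|h(r)-\sum_{m=0}^N\big(r^m-r^{2N+2-m}\big)h_m\Big|\le Mr^{N+1}.$$

Since $\phi^{-1}(0)=0$, each $h_m$ is a fixed real linear combination of $g(0),\dots,g^{(m)}(0)$. □

**Remark 2.2.** Schwarz's formula for $\phi$ [13] gives

$$r=\frac{\sum_{j\in\mathbb Z}\rho^{-(2j+1)^2}}{\sum_{j\in\mathbb Z}\rho^{-4j^2}}.$$

For example, $r\approx0.892$ for $\rho=2$. By Poisson summation, $\log(1/r)\sim4\exp(-\pi^2/(4\log\rho))$ as $\rho\downarrow1$. Thus $r^N$ can decay far more slowly than the familiar rate $\rho^{-N}$. We shall see that $r$ is nevertheless the correct quantity for large $p$.

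## 3 Multiple parameters

All tensors and decompositions are real. Let $k(x,\varepsilon)$ be the smallest $k$ such that, on every tensor grid in $[-1,1]^p$, some tensor of tensor rank at most $k$ approximates $\mathcal X$ entrywise within $\varepsilon$. Let $k_{n,p}(\varepsilon)$ be its maximum over all systems satisfying (A) with $M=1$. This quantity is nondecreasing in $n$.

### 3.1 Approximation by low-rank tensors

Let $x^{[j]}$ be the homogeneous part of degree $j$ in the Taylor series of $x$ at $0$. With the weights of Lemma 2.1, set

$$x^{(N)}=\sum_{j=0}^Nw_jx^{[j]}. \tag{5}$$

**Theorem 3.1.** *Under (A), we have $\|x(\alpha)-x^{(N)}(\alpha)\|_\infty\le Mr^{N+1}$ for all $\alpha\in[-1,1]^p$. Hence, on every tensor grid, there is a tensor $\mathcal X^{(k)}$ of tensor rank at most $k=\binom{N+p}{p}$ with*

$$\|\mathcal X-\mathcal X^{(k)}\|_\infty\le Mr^{N+1}.$$

*Proof.* Fix $\alpha\in[-1,1]^p$. The ellipse is convex and symmetric, so $\zeta\alpha\in\mathcal E_\rho^p$ for $\zeta\in\mathcal E_\rho$. Apply Lemma 2.1 to $g(\zeta)=x_i(\zeta\alpha)$, whose Taylor coefficients are $x_i^{[j]}(\alpha)$. The polynomial (5) has at most $\binom{N+p}{p}$ monomials, and each of them gives a rank-one tensor. □

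### 3.2 Lower bounds

In this section we take $A=I$ and $b=x$, and use the grid $\{-1,1\}^p$.

**Lemma 3.2.** *If $1\le N\le p$ and $n\ge\binom pN$, then*

$$k_{n,p}(\varepsilon)\ge\big(1-\varepsilon^2r^{-2N}\big)\binom pN .$$

*Proof.* We may take $n=\binom pN$. Let $x$ have the components $\prod_{\mu\in S}\phi(\alpha_\mu)$, $|S|=N$. The resulting $n\times2^p$ matrix of samples has orthogonal rows with entries $\pm r^N$. For an approximation of rank $k\le n$, the Eckart–Young theorem gives $(n-k)r^{2N}2^p\le\varepsilon^2n2^p$. □

For $n=1$ we use random multilinear forms, in the spirit of the Kahane–Salem–Zygmund inequality [10], and count sign patterns. Two published results are needed.

- **Warren's theorem** [17]. A system of $\ell\ge v$ real polynomials of degree at most $\delta$ in $v$ variables attains at most $(4e\delta\ell/v)^v$ sign patterns in $\{-1,1\}^\ell$.
- **Concentration on the cube** [14, Proposition 2.1.1]. For $W\subset\{-1,1\}^q$, the uniform measure and the Hamming distance satisfy $\mathbb P(W)\,\mathbb P(\operatorname{dist}(\cdot,W)\ge s)\le e^{-s^2/q}$.

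If $\mathbb P(W)\ge1/2$ and $s>0$, the probability of $\operatorname{dist}(\cdot,W)\ge s$ is at most $1/2$ and at most $2e^{-s^2/q}$. Taking the geometric mean gives

$$\mathbb P(\operatorname{dist}(\cdot,W)\ge s)\le e^{-s^2/(2q)}. \tag{6}$$

**Lemma 3.3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $D\ge2$ and $q\ge1$ be integers, let $m$ be a power of two with $(D-1)m+q\le p$, and let $0<\eta\le1/2$. Put*

$$B=\frac1{1-\eta}\Big(1+C_0\sqrt{\frac{mD\log(3D/\eta)}{q}}\Big).$$

*If $\varepsilon<(1-\eta)r^D/B$, then*

$$k_{1,p}(\varepsilon)\ge\frac{\eta^2q\,m^{D-1}}{30p^2}.$$

*Proof.* *Step 1: a random multilinear map.* Let $a_{ij}$, for $i\in\{1,\dots,m\}^{D-1}$ and $1\le j\le q$, be independent uniform signs. For $u^1,\dots,u^{D-1}\in\mathbb C^m$, set

$$\Phi_a(u)=\frac1q\sum_{j=1}^q\Big|\sum_ia_{ij}\,u^1_{i_1}\cdots u^{D-1}_{i_{D-1}}\Big|.$$

Fix Euclidean unit vectors $u^l$. The $q$ absolute values are independent and have mean at most one. Each exceeds $s$ with probability at most $4e^{-s^2/2}$. Hoeffding's inequality for subgaussian variables [16, Section 2.6] therefore gives

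$$\mathbb P(\Phi_a(u)>1+s)\le2e^{-cqs^2}$$

with an absolute constant $c>0$.

The unit sphere of $\mathbb C^m$ has an $\eta/D$-net with at most $(3D/\eta)^{2m}$ points. Since $\Phi_a$ is the norm of a multilinear map, its supremum over the unit balls is at most $(1-\eta)^{-1}$ times its maximum over the product of the nets. By a union bound with suitable $C_0$, at least half of all arrays $a$ satisfy $\Phi_a\le B$ on the unit balls. Call these arrays good.

*Step 2: the functions.* Select $D-1$ disjoint blocks of $m$ parameters and one further block of $q$ parameters. Let $z^1,\dots,z^D$ arise by applying $\phi$ entrywise to these blocks. Let $H$ be the symmetric $m\times m$ Sylvester–Hadamard matrix, so that $H^2=mI$. Define

$$x_a(\alpha)=\frac1{Bq}\sum_{i,j}a_{ij}\,z^D_j\prod_{l=1}^{D-1}\Big(\frac{Hz^l}{m}\Big)_{i_l}.$$

On $\mathcal E_\rho^p$ we have $\|Hz^l/m\|_2\le1$. Hence $|x_a|\le1$ there for good $a$.

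Denote by $(i,y)$ the grid point whose block $l<D$ is column $i_l$ of $H$, whose last block is $y\in\{-1,1\}^q$, and whose unused parameters equal one. With $a_i=(a_{ij})_j$,

$$x_a(i,y)=\gamma\,\frac{\langle a_i,y\rangle}{q},\qquad\gamma=\frac{r^D}{B}.$$

*Step 3: counting.* Let $k=k_{1,p}(\varepsilon)$. We have $k\ge1$, because $x_a$ attains the value $\gamma>\varepsilon$. Every good $x_a$ has an approximation $g$ of rank at most $k$ with error below $(1-\eta)\gamma$. After a small perturbation of its $k$ terms, $g$ has no zero on the grid. Then $g(i,y)>0$ if $y$ is within distance $\eta q/2$ of $a_i$, and $g(i,y)<0$ if $y$ is within this distance of $-a_i$.

Fix the sign pattern of $g$. For each $i$, one of the sets $\{y:g(i,y)>0\}$ and $\{y:g(i,y)<0\}$ has measure at least $1/2$. Then $-a_i$ or $a_i$, respectively, has distance greater than $\eta q/2$ from that set. By (6) and independence, one sign pattern serves a fraction at most $\exp(-\eta^2qm^{D-1}/8)$ of all arrays.

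The $2^p$ values of $g$ are polynomials of degree $p$ in $v=2pk$ variables. They attain at most $2^{(p+3)v}$ sign patterns: this is Warren's theorem if $2^p\ge v$, and trivial otherwise. Consequently,

$$\tfrac12\exp\big(\eta^2qm^{D-1}/8\big)\le2^{2p(p+3)k}.$$

Taking logarithms and using $p\ge2$ and $k\ge1$ proves the claim. □

**Theorem 3.4.** *Fix $\rho>1$, and let $r^{N+1}\le\varepsilon<r^N$ with $N\ge2$.*

*(a) For fixed $\varepsilon$, there are $c,C>0$ such that, for all large $p$,*
$$cp^N\le\sup_nk_{n,p}(\varepsilon)\le Cp^N.$$

*(b) For fixed $n$ and $\varepsilon$, we have $k_{n,p}(\varepsilon)\ge cp^{N-2}$ for all large $p$. If $\varepsilon>r^{N+1}$, we also have $k_{n,p}(\varepsilon)\le Cnp^{N-1}$.*

*(c) If $N\to\infty$ and $N/p\to0$, then, uniformly in $n$,*
$$\log k_{n,p}(\varepsilon)=(1+o(1))\,N\log(p/N).$$
*If instead $N\ge\delta p$ for a fixed $\delta>0$, then $k_{n,p}(\varepsilon)$ grows at least exponentially in $p$.*

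*Proof.* Part (a) follows from Theorem 3.1 and Lemma 3.2.

For (b), choose $\eta\le1/2$ with $\varepsilon<(1-\eta)^2r^N/(1+\eta)$. Take $D=N$ and $q=\lfloor p/2\rfloor$, and let $m$ be the largest power of two with $C_0^2mN\log(3N/\eta)\le\eta^2q$. Then $(N-1)m\le q$, $B\le(1+\eta)/(1-\eta)$, and $m\ge c'p$ for large $p$. Lemma 3.3 gives the lower bound.

For the upper bound, each component of (5) is a sum of $\binom{N-1+p}{p}$ products of a monomial and an affine function. A linear form $\ell(\alpha)$ is the limit of $(e^{\tau\ell(\alpha)}-1)/\tau$ as $\tau\to0$. Each such product is therefore a limit of sums of two separable functions.

For (c), the upper bound follows from $\binom{N+p}{p}\le(e+ep/N)^N$. For the lower bound, let $2\le D\le p$ and $\eta=1/2$, and let $q=m$ be the largest power of two not exceeding $p/D$. Then $B=O(\sqrt{D\log D})$. Lemma 3.3 yields

$$k_{1,p}(\varepsilon)\ge\frac{(p/2D)^D}{120p^2}\qquad\text{if } r^{N-D}\le\frac1{2B}.$$

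For the first claim take $D=N-O(\log N)$. For the second take $D=\lfloor p\min\{\delta/2,1/4\}\rfloor$. □

Under (A), the worst-case rank is therefore subexponential in $p$ precisely when $\log(1/\varepsilon)=o(p)$.

## 4 Linear parameter dependence

We now assume that

$$A(\alpha)=A_0+\sum_{\mu=1}^p\alpha_\mu A_\mu,\qquad b(\alpha)=b_0+\sum_{\mu=1}^p\alpha_\mu b_\mu. \tag{7}$$

Write $A(\alpha)=A_0(I-F(\alpha))$ and $A_0^{-1}b(\alpha)=c_0+c(\alpha)$, where $F$ and $c$ are linear in $\alpha$.

Assumption (A) can hold with constants free of $p$. For instance, suppose that $b$ is constant and $\|F\|_2\le\theta<1$ on the cube. Splitting $\alpha$ into real and imaginary parts gives $\|F\|_2\le\theta\rho$ on $\mathcal E_\rho^p$. Hence (A) holds for $\rho<1/\theta$, with $M=\|c_0\|_2/(1-\theta\rho)$.

For $t\subset\{1,\dots,p\}$, let $X_{(t)}$ be the matricization of $\mathcal X$ whose rows are indexed by the samples of the parameters in $t$. Up to transposition, the hierarchical ranks for any dimension tree are ranks of such matrices. Define $k_t(x,\varepsilon)$ like $k(x,\varepsilon)$, with the rank of this matricization in place of the tensor rank. Then $k_t(x,\varepsilon)\le k(x,\varepsilon)$.

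### 4.1 Approximation by low-rank tensors

Treating the $n^2$ entries of $F$ as independent variables would give ranks of order $N^{n^2}$. However, $1/\det(I-F)$ can be expanded in powers of the special forms $u^TFv$, and the matrices $uv^T$ make up a set of dimension only $2n-1$. This expansion is a case of the Faraut–Korányi formula [6]; we derive what we need directly. Put

$$C_n=\binom{n^2+2n}{n},\qquad K_n(N)=C_n\,(N+1)\binom{N+n-1}{n-1}^2\le C_n(N+1)^{2n-1}.$$

**Lemma 4.1.** *Let $N\ge1$, $c_0\in\mathbb R^n$ and $\omega_m,\omega_m'\in\mathbb R$. The polynomial map*

$$P(F,c)=\sum_{m=0}^NF^m(\omega_mc_0+\omega'_mc),\qquad F\in\mathbb R^{n\times n},\ c\in\mathbb R^n,$$

*is a locally uniform limit of sums $\sum_{l=1}^{K_n(N)}v_l\,e^{\ell_l(F,c)}$, with vectors $v_l\in\mathbb R^n$ and real linear forms $\ell_l$.*

*Proof.* Let $h_m(F)$ be the trace of $F^{\otimes m}$ on the space of symmetric tensors. It equals the complete symmetric polynomial of degree $m$ in the eigenvalues of $F$. Thus, for small $\zeta$,

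$$\sum_{m\ge0}\zeta^mF^m=\frac{\operatorname{adj}(I-\zeta F)}{\det(I-\zeta F)}=\operatorname{adj}(I-\zeta F)\sum_{m\ge0}\zeta^mh_m(F). \tag{8}$$

The entries of the adjugate have degree at most $n-1$ in $F$.

Let $U=\{u\in\mathbb N_0^n:u_1+\dots+u_n=N\}$, which has $\binom{N+n-1}{n-1}$ elements. This principal lattice is unisolvent for homogeneous polynomials of degree $N$. Multiplication by $(u_1+\dots+u_n)^{N-m}$ shows that no nonzero homogeneous polynomial of degree $m\le N$ vanishes on $U$. Equivalently, the powers $u^{\otimes m}$, $u\in U$, span the symmetric tensors.

The orthogonal projector onto the symmetric tensors is therefore a linear combination of the matrices $v^{\otimes m}(u^{\otimes m})^T$. It follows that

$$h_m(F)\in\operatorname{span}\{(u^TFv)^m:u,v\in U\},\qquad m\le N.$$

Together with (8), this shows that $P$ is a linear combination, with vector coefficients, of products

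$$\pi(F,c)\,(u^TFv)^m,\qquad u,v\in U,\quad m\le N.$$

Here $\pi$ is a monomial of degree at most $n$ in the $n^2+n$ entries of $F$ and $c$.

Replace each variable $z$ in $\pi$, and also $z=u^TFv$, by $(e^{\tau z}-1)/\tau$, as in [3]. The first factors then lie in the span of $C_n$ fixed exponentials of linear forms. The second factors lie in the span of $(N+1)|U|^2$ such exponentials. The products involve at most $K_n(N)$ exponentials, and the sum converges to $P$ as $\tau\to0$. □

**Theorem 4.2.** *Let (7) and (A) hold, and let $N\ge1$. On every tensor grid, the following statements are true.*

*(a) There is a tensor of tensor rank at most $K_n(N)$ that approximates $\mathcal X$ entrywise within $Mr^N$. In particular, (3) holds.*

*(b) The samples of $x^{(N)}$ approximate $\mathcal X$ entrywise within $Mr^{N+1}$. For all $t$ simultaneously, their matricization has rank at most $C_n(N+1)^{d_t}$, with $d_t$ from (4).*

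*Proof.* Since $x(\zeta\alpha)=(I-\zeta F)^{-1}(c_0+\zeta c)$, we have $x^{[0]}=c_0$ and $x^{[j]}=F^jc_0+F^{j-1}c$ for $j\ge1$. Hence $x^{(N)}(\alpha)=P(F(\alpha),c(\alpha))$ with $P$ as in Lemma 4.1.

The exponential of a linear form in $\alpha$ is separable. So the samples of $x^{(N)}$ are a limit of tensors of rank at most $K_n(N)$. Theorem 3.1 and $r^{N+1}<r^N$ now give (a).

Matrix rank cannot increase in a limit, so every matricization of these samples has rank at most $K_n(N)$. Expanding $x^{(N)}$ in the variables in $t$, or in the other variables, gives the further bounds $(N+1)^{|t|}$ and $n(N+1)^{p-|t|}$. This proves (b). □

**Remark 4.3.** Suppose that $b$ is constant and that the ranges of $A_1,\dots,A_p$ lie in a common subspace of dimension $s$. Then $F=VG(\alpha)$ with $V\in\mathbb R^{n\times s}$, and $F^jc_0=V(GV)^{j-1}Gc_0$. Applying Lemma 4.1 to $(GV,Gc_0)$ replaces $K_n(N)$ in (a) by $K_s(N)+1$, whatever the size of $n$.

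### 4.2 Lower bounds

Consider the symmetric arrowhead matrix

$$T(\xi)=\begin{pmatrix}1+\xi_0&\sigma^T\\ \sigma&\operatorname{diag}(1+\delta_1,\dots,1+\delta_{n-1})\end{pmatrix}.$$

Let $1\le d\le2n-1$. The vector $\xi$ consists of the first $d$ variables in the list $\xi_0,\sigma_1,\delta_1,\dots,\sigma_{n-1},\delta_{n-1}$, and the other variables are set to zero. The function

$$f(\xi)=e_1^TT(\xi)^{-1}e_1=\Big(1+\xi_0-\sum_{i=1}^{n-1}\frac{\sigma_i^2}{1+\delta_i}\Big)^{-1}$$

has integer Taylor coefficients at $0$. We follow the method of partial derivatives from complexity theory [9], and use integrality to make it quantitative.

**Lemma 4.4.** *The partial derivatives $\partial^\beta f$, $\beta\in\mathbb N_0^d$, are linearly independent.*

*Proof.* For real $\xi$ near $0$,

$$f(\xi)=\int_0^\infty e^{-s(1+\xi_0)}\prod_ig_i\,ds,\qquad g_i=\exp\Big(\frac{s\sigma_i^2}{1+\delta_i}\Big).$$

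Suppose that $\pi(\partial)f=0$ for a polynomial $\pi\ne0$. By uniqueness of the Laplace transform, $\pi(-s,\partial')\prod_ig_i=0$ for all $s>0$, where $\partial'$ collects the derivatives in the variables other than $\xi_0$. Choose $s>0$ with $\pi(-s,\cdot)\ne0$. The $g_i$ depend on disjoint sets of variables. To reach a contradiction, it suffices to show that the derivatives of each $g_i$ with respect to its own variables are linearly independent.

If only $\sigma_i$ is a variable, these derivatives are $g_i$ times polynomials of distinct degrees, and we are done.

Otherwise, drop the index $i$ and put $\Delta=1+\delta$ and $\Box=\partial_\sigma^2+4s\,\partial_\delta$. Direct differentiation gives

$$\Box(\Delta^{-j}g)=(2-4j)\,s\,\Delta^{-j-1}g.$$

Hence $\Box^jg=\kappa_j\Delta^{-j}g$ with $\kappa_j\ne0$, and

$$\partial_\sigma^l\Box^jg=\kappa_j\Delta^{-j}\big((2s\sigma/\Delta)^l+\text{terms of lower degree in }\sigma\big)\,g.$$

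Comparing first the degree in $\sigma$ and then the power of $\Delta$ shows that these functions are linearly independent. Finally, the operators $\partial_\sigma^l\Box^j$ form a basis of the constant coefficient operators in $(\sigma,\delta)$. □

**Theorem 4.5.** *Let $\rho>1$, $1\le d\le2n-1$ and $p\ge2d$. There is a system (7) that satisfies (A) with $M=1$, has constant $b$, and has $A$ symmetric positive definite on the cube, such that*

$$k(x,\varepsilon)\ge k_t(x,\varepsilon)\ge c\,\log^d(1/\varepsilon)$$

*for all $t$ with $d\le|t|\le p-d$ and all sufficiently small $\varepsilon$. The constant $c>0$ depends on $n$, $p$ and $\rho$.*

*Proof.* Let $V=(\mu^{i-1})_{i,\mu}\in\mathbb Z^{d\times p}$. Any $d$ columns of $V$ are linearly independent. Put $\bar\rho=\max\{\rho,\,2\cdot36^d\}$ and

$$A(\alpha)=T(\eta V\alpha),\qquad b=\tfrac12e_1.$$

Here $\eta\in(0,1]$ is so small that $\|A(\alpha)-I\|_2\le1/2$ whenever all $|\alpha_\mu|\le\bar\rho$. The system has the stated properties.

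Choose $d$ parameters $y$ in $t$ and $d$ parameters $z$ outside $t$, and sample all others at $0$. Then

$$2x_1=f\big(\eta(V_1y+V_2z)\big)$$

with invertible integer matrices $V_1,V_2$. Constants below depend only on $n$, $p$ and $\rho$.

*Step 1: an integer matrix of full rank.* For $N\ge1$, let $G_{\beta\gamma}$ be the coefficient of $y^\beta z^\gamma$ in $f(V_1y+V_2z)$, where $|\beta|\le N$ and $|\gamma|\le2nN$. The integer matrix $G$ has $R=\binom{N+d}{d}$ rows.

A linear dependence among the rows would give a polynomial $\pi\ne0$ of degree at most $N$ such that all Taylor coefficients of $\pi(\partial)f$ up to order $2nN$ vanish. By Cramer's rule, $(\det T)^{N+1}\pi(\partial)f$ is a polynomial of degree at most $n(N+1)\le2nN$. It would thus be zero, contradicting Lemma 4.4. Hence $G$ has rank $R$, and $\det(GG^T)\ge1$.

Let $s_1\ge\dots\ge s_R$ be the singular values of $G$. Cauchy's estimates give $s_1\le C_1^N$. With $j=\lceil R/2\rceil$, we have $1\le s_1^{j-1}s_j^{R-j+1}$. Since $s_1\ge1$ and $j-1\le R-j+1$, it follows that

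$$s_j\ge s_1^{-1}\ge C_1^{-N}. \tag{9}$$

*Step 2: recovering $G$ from samples.* Use $J+1$ equispaced nodes in $[-1,1]$ for each of the $2d$ variables, where $J\ge2nN$. In one variable, the map from values to the monomial coefficients of the interpolant has $\infty$-norm at most

$$\sum_{i=0}^J\frac{2^J}{(2/J)^J\,i!\,(J-i)!}=\frac{(2J)^J}{J!}\le6^J.$$

The tensor product of these maps has norm at most $36^{dJ}$. It acts separately on rows and columns, so it does not increase the rank.

By Cauchy's estimates, $2x_1$ differs on the cube by at most $C\bar\rho^{-J}$ from its Taylor polynomial of degree $J$ in each variable. Interpolation reproduces this polynomial.

Now take an entrywise $\varepsilon$-approximation of $X_{(t)}$ of rank at most $k_t(x,\varepsilon)$, and keep the columns belonging to $x_1$. Apply the coefficient map, restrict to $|\beta|\le N$ and $|\gamma|\le2nN$, and multiply the entries by $2\eta^{-|\beta|-|\gamma|}$. The resulting matrix $\hat G$ has rank at most $k_t(x,\varepsilon)$. After enlarging $C_1$,

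$$\|G-\hat G\|_2\le C_1^N\big(36^{dJ}\varepsilon+2^{-J}\big).$$

Choose $J=C_2N$, with an integer $C_2\ge2n$ so large that $2^{1-J}<C_1^{-2N}$ for all $N\ge1$. If $\varepsilon\le(2\cdot36^d)^{-J}$, then $\|G-\hat G\|_2<C_1^{-N}$. By (9),

$$k_t(x,\varepsilon)\ge R/2\ge\frac{N^d}{2\,d!}.$$

The largest admissible $N$ is proportional to $\log(1/\varepsilon)$, which proves the theorem. □

**Corollary 4.6.** *Fix $n$, $p$ and $\rho$, and consider the systems (7) that satisfy (A) with $M=1$. As $\varepsilon\to0$:*

*(a) for $1\le|t|\le p-1$, the worst-case value of $k_t(x,\varepsilon)$ has exact order $\log^{d_t}(1/\varepsilon)$;*

*(b) for $p\ge4n-2$, the worst-case value of $k(x,\varepsilon)$ has exact order $\log^{2n-1}(1/\varepsilon)$;*

*(c) for $n\ge2$ and $p\ge4$, there is a symmetric positive definite system whose worst error over all grids, at tensor rank $k$, is not $O(e^{-ck})$ for any $c>0$.*

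*Proof.* Combine Theorem 4.2 with Theorem 4.5 for $d=d_t$, $d=2n-1$ and $d=2$, respectively. □

For $p\ge3d$, no choice of dimension tree avoids the lower bound of Theorem 4.5. Indeed, descending from the root of a binary tree to the child with more parameters, one reaches a node that contains between $p/3$ and $2p/3$ of them.

## 5 Application to sparse positive definite systems

When the parameters act locally, the choice of tree does matter, and Lemma 4.1 applies to large systems as well. Let $y$ denote the parameters in $t$ and $z$ the others. Suppose that, after reordering the unknowns,

$$A(\alpha)=\begin{pmatrix}A_{11}(y)&A_{10}(y)&0\\ A_{10}(y)^T&B_1(y)+B_2(z)&A_{20}(z)^T\\ 0&A_{20}(z)&A_{22}(z)\end{pmatrix}, \tag{10}$$

where the middle block, the separator, has size $s\ge1$. No smoothness in $y$ or $z$ is needed.

**Proposition 5.1.** *Let (10) be symmetric with spectrum in $[1,\kappa]$ for all $\alpha\in[-1,1]^p$. Let $b$ be constant with $\|b\|_2\le1$. For $0<\varepsilon<1$ and $N=\lceil\kappa\log(1/\varepsilon)\rceil$,*

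$$k_t(x,\varepsilon)\le n\big(K_s(N)+1\big).$$

*Proof.* Eliminating the outer blocks leaves a system $Sx_\Gamma=g$ for the unknowns $x_\Gamma$ on the separator. Both $S$ and $g$ are sums of a function of $y$ and a function of $z$, and the spectrum of $S$ lies in $[1,\kappa]$.

Put $F=I-S/\kappa$ and $\tilde x_\Gamma=\sum_{m=0}^NF^mg/\kappa$, and extend $\tilde x_\Gamma$ to $\tilde x$ by back substitution. The error $e=x-\tilde x$ satisfies $e_\Gamma=F^{N+1}x_\Gamma$. Since $F$ commutes with $S$ and $x_\Gamma^TSx_\Gamma\le x^TAx\le1$,

$$\|e\|_2^2\le e^TAe=e_\Gamma^TSe_\Gamma\le(1-1/\kappa)^{2N+2}\le\varepsilon^2.$$

By Lemma 4.1, on any grid $\tilde x_\Gamma$ is a limit of sums $\sum_{l=1}^{K_s(N)}v_l\,a_l(y)\,a_l'(z)$ with scalar functions $a_l,a_l'$. Apply back substitution to such a sum, and view the columns of the matricization as functions of $y$. The columns from the last two blocks lie in the span of $1$ and the $a_l$. Each unknown in the first block contributes at most $K_s(N)+1$ further dimensions. The rank is therefore at most $n(K_s(N)+1)$, and this bound passes to the limit. □

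The exponent of $\log(1/\varepsilon)$ is thus at most $2s-1$. It cannot be lowered in general, as twice the system of Theorem 4.5 with $n=s$ and $d=2s-1$ shows. This suggests choosing the dimension tree so that its nodes correspond to small separators.

## 6 Conclusions

Under the analyticity assumption of [11], with a fixed bound on the solution, the rank needed for a fixed accuracy grows polynomially in $p$. The conformal invariant $r$ determines the degree of this growth, exactly when $n$ is unrestricted. For linear parameter dependence and fixed $n$, the rank is bounded independently of $p$, but the error does not in general decay exponentially.

Two gaps remain. For fixed $n$ and $r^{N+1}<\varepsilon<r^N$, Theorem 3.4(b) leaves the exponent of $p$ between $N-2$ and $N-1$. For affine systems with $p<4n-2$, we have found the exponents of all hierarchical ranks, but not in general that of the tensor rank. In addition, the CP approximations in Theorem 4.2(a) come from difference quotients, and we make no claim about their conditioning.
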